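# The Price of Dependence in Variable Selection for Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates are independent, the $s$ relevant variables of a convex regression function can be found from polynomially many samples. We determine how far independence can be relaxed. Let the function be convex on the unit cube with values in $[0,B]$, and let the design density be unknown but within $1\pm\delta$ of uniform. The task is to find every variable of $L^1$ influence at least $\kappa$, with no false positives. We show that the sample complexity is $\binom{s+k}{s}^{\Theta(1)}$ with $k\asymp B\sqrt\delta/\kappa$, up to a factor $\log p$ and a fixed polynomial in $B/\kappa$ and the relative noise level. The lower bound holds for every procedure, even without noise. In particular, when $B=s$, every relevant variable has influence at least $1/8$, and the noise level is at most $s$, exact recovery from $\mathrm{poly}(s)\log p$ samples is possible if and only if $\delta=O(s^{-2})$. Any fixed $\delta>0$ then forces $e^{\Omega(s)}$ samples.

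## 1 Setting and Notations

**Setting:**

1. We observe $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\epsilon$ and $X$ has an unknown density $q$ on $[0,1]^p$.
2. $S=S(f_0)$ is the set of variables on which $f_0$ depends. We assume $|S|\le s$, where $2\le s\le p$.
3. The *influence* of variable $j$ is $I_j(f)=\int\big|f(x)-\int_0^1 f(x)\,dx_j\big|\,dx$.
4. Given $0<\kappa\le B$, an estimate $\widehat S$ *succeeds* if $\{j: I_j(f_0)\ge\kappa\}\subset\widehat S\subset S$.

**Assumptions:**

- **A1** $X_S$ is independent of $X_{S^c}$.
- **A1$_\delta$** $|q-1|\le\delta$ everywhere, where $0\le\delta\le 1/2$.
- **A2** $f_0$ is continuous and convex, with values in $[0,B]$.
- **A3** $\epsilon$ is independent of $X$ and has a fixed law with mean zero and variance $\sigma^2\ge0$.

**Notation:** $n^*$ is the least $n$ for which some procedure succeeds with probability at least $2/3$ whenever these four assumptions hold. The procedure may know $s,B,\delta,\kappa$ and the noise law. Norms and unmarked integrals refer to Lebesgue measure. The letters $c,C$ denote positive absolute constants that may change from line to line. We set

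$$r=\frac{B\sqrt\delta}{\kappa},\qquad N(s,x)=\binom{s+\lfloor x\rfloor}{s}.$$

The first three Legendre polynomials on $[0,1]$ are $\phi_0=1$, $\phi_1(t)=2t-1$ and $\phi_2(t)=6t^2-6t+1$. All three are bounded by $1$.

### 1.1 Results

**Theorem 1.1.** *We always have*

$$n^*\le C\,N(s,Cr)^{C}\,(1+\sigma/B)^3\,(B/\kappa)^{8}\log p,$$

*and this bound does not use A1. If $r\ge C$, then for every noise law, including $\epsilon=0$,*

$$n^*\ge N(s,cr)^{1/24}.$$

The lower bound is Theorem 3.1 and the upper bound is Theorem 5.2. The quantity $\log N(s,x)$ is zero for $x<1$, of order $x\log(1+s/x)$ for $1\le x\le s$, and of order $s\log(1+x/s)$ for $x\ge s$. So the sample size need not grow with $s$ when $\kappa\ge CB\sqrt\delta$. Below this level it behaves like $s^{\Theta(r)}$ for $C\le r\le\sqrt s$, and it is exponential in $s$ once $r$ is of order $s$.

Every function satisfying A2 has $\sum_jI_j\le 2B$ (see Section 4). Thus $s$ variables of constant influence require $B$ of order at least $s$, and the next result concerns the most favorable scaling for exact recovery.

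**Corollary 1.1.** *Let $B=s$ and $\sigma\le s$. Let $n_{\rm ex}$ be the least sample size for which $\widehat S=S$ can be achieved with probability $2/3$, under the four assumptions and the condition $\min_{j\in S}I_j(f_0)\ge1/8$. If $C/s^2\le\delta\le1/2$, then*

$$\exp\!\big(c\,s\sqrt\delta\,\log(1/\delta)\big)\le n_{\rm ex}\le\exp\!\big(C\,s\sqrt\delta\,\log(1/\delta)\big)\log p .$$

*For smaller $\delta$, $n_{\rm ex}\le s^{C}\log p$.*

*Proof.* Apply Theorem 3.1(c) and Theorem 5.2 with $\kappa=1/8$, so that $r=8s\sqrt\delta$. In the first range, both $\log N(s,cr)$ and $\log N(s,Cr)$ have order $s\sqrt\delta\log(1/\delta)$. They are at least $\log s$, which absorbs the factor $s^8$. For smaller $\delta$, $r$ is bounded. □

The exponents match up to absolute constants, which are large and not optimized. We do not claim that the power of $B/\kappa$ is sharp, and the general procedure is not computationally efficient. The lower bound also holds for $L^2$ influence, which is at least $I_j$, but the matching upper bound is proved only for $L^1$ influence.

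### 1.2 Earlier Work

The source manuscript [0] shows that smooth convex functions are additively faithful under product designs. It controls false positives under A1, and false negatives when the relevant variables are also mutually independent. Xu, Chen and Lafferty [14] extend faithfulness to densities that are flat at the boundary of the cube. They obtain $\mathrm{poly}(s)$ sample sizes under the scaling $\|f_0\|_\infty\le sB$, in contrast with the exponential lower bound of Comminges and Dalalyan [4] for Sobolev classes.

The signal conditions in [0, 14] concern the additive projection of $f_0$. Theorem 3.1 shows that, under dependence, no method has a comparable guarantee in terms of the influences of $f_0$ itself. This holds even for boundary-flat designs satisfying A1. We know of no earlier superpolynomial lower bound for variable selection under convexity.

Conditional independence testing is impossible without restrictions (Shah and Peters [13]), and its rates have been studied for discrete and smooth models [2, 12]. From that literature we take the idea of matching distributions inside many small cells. Random caps are a standard source of hard convex sets (Nazarov [11]; see also [3]). We separate our caps with the exponential shifts of Miller, Peng and Xu [10].

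The upper bound uses the passage from noise stability to low-degree approximation [6, 7], an $L^1$ relative of the Brascamp–Lieb inequality [1], and a minimum-distance rule in the spirit of Yatracos [15]. Measuring relevance by a degree-two coefficient parallels the convex influences of De, Nadimpalli and Servedio [5].

## 2 Slopes Which One Sample Cannot Detect

We first show that a perturbation of size $\delta$ in the design can completely hide a random slope of size $\sqrt\delta$ from a single observation.

Let $\gamma=\sqrt\delta/5$. For a label $\lambda=(\theta,\xi)\in[-1,1]\times\{\pm1\}$, define the affine function

$$h_\lambda(t)=\theta+\gamma\xi(1-\theta^2)(2t-1),\qquad t\in[0,1].$$

For $|a|\le\gamma$, the map $\theta\mapsto z=\theta+a(1-\theta^2)$ is an increasing bijection of $[-1,1]$. Its derivative is $1-2a\theta=(1-4az+4a^2)^{1/2}$. Put $a=\gamma(2t-1)$. When $\lambda$ is uniform, the density of $h_\lambda(t)$ relative to the uniform law on $[-1,1]$ is therefore

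$$G_t(z)=\tfrac12\sum_{\pm}(1\pm4az+4a^2)^{-1/2}=\sum_{i\text{ even}}P_i(z)(2a)^i .$$

Here the $P_i$ are the Legendre polynomials on $[-1,1]$. Since $|P_i|\le1$,

$$|G_t(z)-1|\le\frac{4\gamma^2}{1-4\gamma^2}\le\frac\delta5. \tag{2.1}$$

**Example 1 (a slope that looks like a constant):** Give $(\lambda,T)$ the density $1/G_t(h_\lambda(t))$ relative to the uniform law. By the definition of $G_t$, this is a probability density and

$$(T,h_\lambda(T))\ \text{ is uniform on }[0,1]\times[-1,1].$$

The same law arises from evaluating a uniformly random constant at an independent uniform $T$.

Let $\pi$ be the marginal law of $\lambda$, and let $q_\lambda$ be the conditional density of $T$. By (2.1), $|q_\lambda-1|\le\delta/2$. Also, $\pi$ has density at least $10/11$, so $\mathbb E_\pi(1-\theta^2)\ge1/2$.

**Example 2 (a constant that looks like a slope):** Now let $\lambda$ and $T$ be independent and uniform, and put $Z=h_\lambda(T)$. We can also generate $(T,Z)$ by first drawing the constant $Z=z$ and then drawing $T$ from

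$$\tilde q_z(t)=G_t(z)\Big/\int_0^1G_{t'}(z)\,dt'.$$

Again $|\tilde q_z-1|\le\delta/2$.

## 3 Nearly Independent Designs are Hard

**Theorem 3.1.** *Let $r\ge C$. Suppose a procedure succeeds with probability at least $2/3$ on one of the following classes. Then it uses $n\ge N(s,cr)^{1/24}$ samples.*

*(a) All models satisfying A1, A1$_\delta$, A2 and A3.*

*(b) All models satisfying A1$_\delta$, A2 and A3 in which $X_S$ is exactly uniform.*

*(c) If $\kappa\le B/(8s)$: either class above, restricted to $\min_{j\in S}I_j(f_0)\ge\kappa$.*

Parts (a) and (b) treat the two independence assumptions of [0] separately: each keeps one and relaxes the other. The proof places an independent copy of an example from Section 2 on each of many small cells. The following lemma lets us do this without losing convexity.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. For all integers $d,k\ge1$, there are a continuous convex function $F$ and finitely many affine functions $\ell_a$ on $[0,1]^d$, all nondecreasing in each coordinate, such that:*

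1. *$0\le F\le C_0k$ and $\ell_a\le C_0k$.*
2. *The caps $D_a=\{\ell_a>F\}$ are disjoint, and each has volume at most $v:=10^{-4}\binom{d+k}{d}^{-1/6}$.*
3. *The cores $D_a'=\{\ell_a\ge F+\frac12\}$ have total volume at least $1/5$.*

*Proof.* Fix an integer $m_0$ with $3e^{31/2}/\sqrt{m_0}\le10^{-4}$.

**Step 1.** We choose integers $R$ and $m\ge m_0$, a convex function $\Psi$, and costs $w_a\ge0$ indexed by $a\in\{1,\dots,m\}^R$.

If $d\ge m_0k$, take $R=k$ and $m=\lfloor d/k\rfloor$. Arrange $Rm$ of the coordinates in an array $(u_{i,l})$, and set

$$w_a(u)=m\sum_{i=1}^R(1-u_{i,a_i}),\qquad\Psi=0 .$$

If $d<m_0k$, take $R=d$ and $m=m_0\lceil\sqrt{k/d}\,\rceil$, and set

$$w_a(u)=\sum_{i=1}^R(mu_i-a_i)^2,\qquad\Psi(u)=m^2\sum_{i=1}^R u_i^2 .$$

In both cases $\Psi-w_a$ is affine with nonnegative slopes, $0\le\Psi\le C_0k-31R$ for a suitable $C_0$, and

$$\int\min_aw_a\le R,\qquad\int e^{-w_a/2}\le(3/m)^R,\qquad\binom{d+k}{d}\le m^{3R}. \tag{3.1}$$

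The last inequality follows from $\binom{d+k}{R}\le(e(d+k)/R)^R$.

**Step 2.** Let the $E_a$ be independent standard exponential variables, and let $u$ be uniform and independent of them. Call $E_a-w_a(u)$ the *score* of $a$. We use three facts.

- With probability at least $1/e$, the highest score exceeds all others by at least $1$. Indeed, $\mathbb P(E_a\ge x+1)\ge e^{-1}\mathbb P(E_a\ge x)$ for every real $x$. Apply this conditionally on $u$ and the other scores, and sum over $a$.
- With probability at least $9/10$, the highest score is at least $-10R$. This follows from (3.1) and Markov's inequality.
- The probability that some $a$ has both $E_a>20R$ and score at least $-10R$ is at most
$$\sum_a\int e^{-(20R+w_a-10R)/2}\le(3e^{-5})^R<0.03 .$$

Since $1/e-0.13>1/5$, we can fix the $E_a$ so that the following holds on a set of volume at least $1/5$. The highest score is at least $-10R$, it leads by at least $1$, and its index lies in $\mathcal A=\{a:E_a\le20R\}$.

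**Step 3.** For $a\in\mathcal A$, define

$$\ell_a=\Psi-w_a+E_a+11R,\qquad F=\max\Big\{\Psi,\ \max_{a\ne a'\in\mathcal A}\frac{\ell_a+\ell_{a'}}2\Big\}.$$

Property 1 and monotonicity are immediate. Every point of the set in Step 2 lies in the core of its leading index, which gives property 3.

At a point in two caps, the average of the two affine functions would exceed $F$. So the caps are disjoint. On $D_a$ we have $\ell_a>\Psi$, and hence $w_a<31R$. By (3.1),

$$|D_a|\le e^{31R/2}(3/m)^R\le10^{-4}m^{-R/2}\le v. \qquad\square$$

*Proof of Theorem 3.1.* Apply Lemma 3.1 with $d=s-1$ and $k=\lfloor r/(2000C_0)\rfloor\ge1$. Write $t=x_1$ and $u=(x_2,\dots,x_s)$. The other $p-s$ variables will be uniform and independent of everything else.

Given affine functions $h_a:[0,1]\to[-1,1]$, set

$$f_0(t,u)=\frac{B}{2C_0k}\max\Big\{F(u),\ \max_a\Big[\ell_a(u)+\frac{h_a(t)-1}{4}\Big]\Big\}+\frac{B}{2s}\sum_{j=1}^{d}u_j .$$

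This function satisfies A2. Outside the caps, the maximum equals $F$. On $D_a$, it involves only $F$ and the $a$-th bracket. On $D_a'$, it equals the $a$-th bracket.

The maximum is nondecreasing in $u_j$, so the influence of $u_j$ is at least

$$\int\operatorname{sgn}(u_j-\tfrac12)\,f_0\ \ge\ \frac{B}{8s}. \tag{3.2}$$

**Step 1.** We define two priors for part (a).

- *Null:* the $h_a$ are independent constants, uniform on $[-1,1]$, and $q=1$.
- *Alternative:* $h_a=h_{\lambda_a}$, with independent labels $\lambda_a\sim\pi$ from Example 1. The design is $q=q_{\lambda_a}(t)$ when $u\in D_a$, and $q=1$ outside the caps.

Both satisfy A1$_\delta$. Under the null, $t$ is irrelevant and A1 holds.

**Step 2.** Under the alternative, integrating over the cores gives

$$I_1(f_0)\ge\frac{B}{2C_0k}\cdot\frac{\gamma}{8}\,W,\qquad W=\sum_a|D_a'|(1-\theta_a^2).$$

We have $\mathbb EW\ge1/10$ and $\operatorname{Var}W\le v/4$. By Chebyshev's inequality, $W\ge1/20$ except with probability $100v\le0.01$. On this event,

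$$I_1(f_0)\ge \frac{B\sqrt\delta}{1600C_0k}>\kappa.$$

Then $S=\{1,\dots,s\}$ by (3.2), so A1 holds as well.

**Step 3.** Under either prior, $u^{(1)},\dots,u^{(n)}$ are independent, uniform, and independent of the $h_a$. The probability that two of them share a cap is at most $n^2v/2$.

Condition on values of the $u^{(i)}$ for which this does not happen. Different observations then involve different $h_a$, so they are independent. If $u^{(i)}\in D_a$, Example 1 shows that $(t^{(i)},h_a(t^{(i)}))$ is uniform under both priors. This pair and $u^{(i)}$ determine $f_0(X^{(i)})$. Observations outside the caps also have the same law under both priors.

The two laws of the data therefore differ by at most $n^2v/2$ in total variation.

**Step 4.** A successful procedure has $\mathbb P(1\in\widehat S)\le1/3$ under the null, and $\mathbb P(1\in\widehat S)\ge2/3-0.01$ under the alternative. Hence $n^2v/2\ge0.3$, and

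$$n\ge\binom{d+k}{d}^{1/12}\ge\binom{s+k}{s}^{1/24}.$$

The last step uses $(s+k)/s\le1+k\le\binom{d+k}{d}$. This proves (a).

For (b), use Example 2. The alternative has uniform labels and $q=1$. The null has independent constants $h_a=z_a$ distributed as $Z$, with $q=\tilde q_{z_a}(t)$ on $D_a$ and $q=1$ elsewhere. In both cases $X_S$ is uniform, and Steps 2–4 apply unchanged. Part (c) follows from (3.2) and Step 2. □

**Remark 3.1 (smoothness and boundary flatness).** Part (a) remains true for $C^\infty$ functions and for $C^\infty$ densities that are boundary flat in the sense of [14].

The maximum defining $f_0$ is over finitely many distinct polynomials $g_i$. Replace it by $\mathbb E\max_i(g_i+\eta U_i)$, where the $U_i$ are independent with a smooth symmetric density supported in $[-1,1]$. This is smooth, convex and nondecreasing in $u$. It differs from the maximum by at most $\eta$, and only where two of the $g_i$ are within $2\eta$.

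Next, mollify $q-1$ as a function of $(t,u)$, multiply it by a smooth cutoff that vanishes near the boundary, and subtract the multiple of the cutoff that restores integral zero. Since $|q-1|\le\delta/2$, A1$_\delta$ is preserved. For fixed $n$, the resulting change in the laws of the data tends to zero in total variation as the smoothing vanishes.

**Remark 3.2 (Lipschitz functions).** Suppose we apply Lemma 3.1 to only $d'=\min(s-1,k)$ coordinates. Its second case then applies, and $\sum_j|\partial_jf_0|\le2B$. So for $2B$-Lipschitz functions we still need $n\ge\binom{d'+k}{d'}^{1/12}\ge e^{c\min(s,r)}$.

## 4 Convex Functions are Faithful on Random Boxes

We now turn to the upper bound, and rescale so that $B=1$.

Let $\omega(x)=\min(x,1-x)$. If $F:[0,1]^d\to[0,1]$ is convex, every subgradient at an interior point satisfies

$$\sum_j\omega(x_j)\,|\partial_jF(x)|\le1. \tag{4.1}$$

To see this, move each $x_j$ by $\omega(x_j)\operatorname{sgn}\partial_jF(x)$. Since $I_j(F)\le2\int x_j(1-x_j)|\partial_jF|$, this also gives $\sum_jI_j(F)\le2$.

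We define nested partitions of $(0,1)$, ignoring endpoints. $\mathcal P_0$ is trivial. $\mathcal P_1$ consists of the intervals $(2^{-i-1},2^{-i})$, $i\ge1$, and their reflections about $1/2$. For $l\ge1$, $\mathcal P_{l+1}$ cuts each interval of $\mathcal P_l$ into four equal parts. Thus, for $l\ge1$, the interval of $\mathcal P_l$ containing $x$ has length between $4^{1-l}\omega(x)/2$ and $4^{1-l}\omega(x)$.

Fix an integer $k\ge1$. Let $U$ be uniform on the cube. Independently, draw independent levels $L_j\ge0$ with

$$\mathbb P(L_j\le l)=\min(1,2^l/k).$$

Let $Q$ be the box whose $j$-th side $Q_j$ is the interval of $\mathcal P_{L_j}$ containing $U_j$. Let $U'$ be a fresh uniform point of $Q$. Given $Q$, the points $U$ and $U'$ are independent and uniform on $Q$. Define the *noise sensitivity*

$$\mathrm{NS}_k(g)=\mathbb E|g(U)-g(U')|.$$

**Theorem 4.1.** *Let $f:[0,1]\times[0,1]^d\to[0,1]$ be continuous and convex. Put*

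$$b(u)=\int_0^1f(t,u)\phi_1(t)\,dt,\qquad\mu=\iint f(t,u)\phi_2(t)\,dt\,du.$$

*Then $\mu\ge0$, and for every $k\ge1$,*

$$I_1(f)\le\tfrac32\|b\|_1+14\mu,\qquad\mathrm{NS}_k(b)\le C\sqrt{\mu/k}.$$

**Lemma 4.1.** *If $F:[0,1]^d\to[0,1]$ is convex, then $\mathbb E[F(U)-\inf_QF]\le24/k$. Consequently, $\mathrm{NS}_k(F)\le48/k$.*

*Proof.* We may assume $\rho=1/k\le1/2$. Inequality (4.1) is weak for coordinates near the boundary. We therefore generate $Q$ through a different coupling, in which such coordinates rarely receive level $0$.

Let $V$ be uniform on the cube. Independently for each $j$, set $L_j=0$ with conditional probability $6\rho V_j(1-V_j)$. Unconditionally, this has probability $\rho$. Given $L_j\ne0$, the distribution function of $V_j$ is

$$\psi(x)=x+\frac{\rho}{1-\rho}\,x(1-x)(1-2x).$$

In that case, draw $L_j$ from its law conditioned on $L_j\ge1$, and let $Q_j$ be the interval of $\mathcal P_{L_j}$ containing $\psi(V_j)$. Since $\psi(V_j)$ is conditionally uniform, $Q$ has the correct law.

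We have $|\psi(x)-x|\le2\rho\,\omega(x)$, and hence $\omega(\psi(x))\le2\omega(x)$. Also,

$$\mathbb E[4^{1-L_j}\mid L_j\ge1]\le8\rho\sum_{l\ge1}2^{-l}=8\rho.$$

Let $\Delta_j=\sup_{x\in Q_j}|x-V_j|$. Adding the contributions of level $0$, of the displacement by $\psi$, and of the length of $Q_j$ gives

$$\mathbb E[\Delta_j\mid V]\le(6+2+16)\,\rho\,\omega(V_j).$$

By convexity, $F(V)-\inf_QF\le\sum_j|\partial_jF(V)|\Delta_j$. Taking expectations and using (4.1) proves the first claim. The second follows by comparing both $F(U)$ and $F(U')$ with $\inf_QF$. □

*Proof of Theorem 4.1.* By uniform approximation, we may assume that $f$ is smooth on the closed cube. Set

$$F(u)=\int_0^1f\,dt,\qquad A(u)=\int_0^1t^2(1-t)^2\,\partial_t^2f\,dt\ \ge 0 .$$

Integration by parts gives $\int A=2\mu$ and $b=\int_0^1t(1-t)\,\partial_tf\,dt$.

**Step 1.** Let $\varrho_w$ be the hinge $(t-w)_+$ minus its $L^2$ projection onto affine functions of $t$. This projection has norm at most $5/2$ on $L^1$. The hinge $(w-t)_+$ leaves the same residual, so

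$$\|\varrho_w\|_1\le\tfrac74\,\omega(w)^2\le7w^2(1-w)^2.$$

By Taylor's formula,

$$f(t,u)-F(u)-3b(u)\phi_1(t)=\int_0^1\partial_t^2f(w,u)\,\varrho_w(t)\,dw .$$

The right side has $L^1$ norm at most $7\int A=14\mu$. Since $\|\phi_1\|_1=1/2$, the first inequality follows.

**Step 2.** The Hessian of $f$ is positive semidefinite. So, for any direction $y$ in the $u$ variables,

$$|\partial_yb|\le\int_0^1t(1-t)\sqrt{\partial_t^2f\;\partial_y^2f}\,dt\le\sqrt{A\;\partial_y^2F}.$$

Apply Proposition 6.1 on each box $Q$, with $F-\inf_QF$ in place of $F$. The Cauchy–Schwarz inequality and Lemma 4.1 then give

$$\mathrm{NS}_k(b)\le48\sqrt{\mathbb EA(U)\;\mathbb E[F(U)-\inf\nolimits_QF]}\le48\sqrt{48\mu/k}. \qquad\square$$

For $k=1$, the box $Q$ is the whole cube, so $\|b-\int b\|_1\le\mathrm{NS}_1(b)$. Theorem 4.1 then gives a quantitative form of additive faithfulness for the uniform design:

$$\max_{i=1,2}\Big|\int f(x)\,\phi_i(x_j)\,dx\Big|\ge c_0\,I_j(f)^2, \tag{4.2}$$

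where $c_0>0$ is absolute.

## 5 Deterministic Conditions

We next construct test functions that detect a relevant variable under an unknown design.

Let $\Pi_l$ be conditional expectation with respect to $\mathcal P_l$ on $L^2(0,1)$. Give the constants weight $0$, and give the range of $\Pi_{l+1}-\Pi_l$ weight $2^l$ for $l\ge0$. These spaces form an orthogonal decomposition of $L^2(0,1)$. For a set $M$ of variables, let $\mathcal V_M$ be the sum of their tensor products over $M$ of total weight at most $k$.

Fix $\Lambda\ge2$, let clip denote truncation to $[-1,1]$, and define

$$\mathcal H_M=\{\operatorname{clip}(P):P\in\mathcal V_M,\ \|P\|_2\le\Lambda\},$$

$$\mathcal G_{M,j}=\{\phi_i(x_j)\,h\,h':\ i\in\{0,1,2\},\ h,h'\in\mathcal H_M\}.$$

The class $\mathcal H_M$ contains the constant $1$ and increases with $M$.

**Theorem 5.1.** *(Deterministic) Let $(f,q)$ and $(\tilde f,\tilde q)$ satisfy A1$_\delta$ and A2 with $B=1$. Let $M=S(f)\cup S(\tilde f)$ and $j\in S(f)\setminus S(\tilde f)$. Suppose that, for some $\eta\le1$ and all $g\in\mathcal G_{M,j}$,*

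$$\Big|\int(q-\tilde q)g\Big|\le\eta,\qquad\Big|\int(qf-\tilde q\tilde f)g\Big|\le\eta .$$

*Then, for an absolute constant $C_1\ge1$,*

$$I_j(f)\le C_1\big(\sqrt\delta/k+\sqrt\eta+\Lambda^{-2}\big).$$

*Proof.* The idea is to subtract an approximation of $\tilde f$, so that the unknown densities multiply a residual of size only $1/k$.

By Lemma 4.1 and Lemma 6.2(b), there is an average $f^*$ of members of $\mathcal H_{M\setminus\{j\}}$ with $\|\tilde f-f^*\|_1\le C/k$. For $g=\phi_i(x_j)h$ with $h\in\mathcal H_M$, the product $f^*g$ is an average of members of $\mathcal G_{M,j}$. Hence

$$\Big|\int q(f-f^*)g-\int\tilde q(\tilde f-f^*)g\Big|\le2\eta. \tag{5.1}$$

**Step 1.** We show that $f^*$ also approximates $f$. Since $\mathrm{NS}_k(f-\tilde f)\le96/k$, Lemma 6.2(a) gives $h\in\mathcal H_M$ with

$$\int\big(|f-\tilde f|-(f-\tilde f)h\big)\le C(k^{-1}+\Lambda^{-2}).$$

The integrand is nonnegative and $1/2\le q\le3/2$. Therefore

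$$\int q(f-\tilde f)h\ge\tfrac12\|f-\tilde f\|_1-C(k^{-1}+\Lambda^{-2}).$$

By (5.1) with $g=h$, the left side is at most $2\eta+\|\tilde f-f^*\|_1$. It follows that

$$\|f-f^*\|_1\le C(k^{-1}+\eta+\Lambda^{-2}).$$

**Step 2.** Let $g=\phi_i(x_j)h$ with $i\in\{1,2\}$ and $h\in\mathcal H_{M\setminus\{j\}}$. Neither $\tilde f$ nor $f^*$ depends on $x_j$, so both are orthogonal to $g$. Replacing $q$ and $\tilde q$ by $1$ in (5.1) gives

$$\Big|\int fg\Big|\le2\eta+\delta\|f-f^*\|_1+\delta\|\tilde f-f^*\|_1\le\tau:=C\big(\delta/k+\eta+\delta\Lambda^{-2}\big).$$

**Step 3.** Define $b$ and $\mu$ as in Theorem 4.1, with $t=x_j$. Step 2 says that $\mu\le\tau$, and that $\int bh\le\tau$ for all $h\in\mathcal H_{M\setminus\{j\}}$. Lemma 6.2(a) and Theorem 4.1 yield

$$\|b\|_1\le\tau+C\sqrt{\tau/k}+4\Lambda^{-2},\qquad I_j(f)\le C\big(\tau+\sqrt{\tau/k}+\Lambda^{-2}\big).$$

Substitute the value of $\tau$ and use $\sqrt{(\delta/k)\Lambda^{-2}}\le\delta/k+\Lambda^{-2}$. □

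### 5.1 Probabilistic Condition: Controlling Both Errors

**Theorem 5.2.** *(Probabilistic) Suppose A1$_\delta$, A2 and A3 hold with $B=1$. There is a procedure that succeeds with probability at least $2/3$ from*

$$C\,N(s,Cr)^C(1+\sigma)^3\kappa^{-8}\log p$$

*samples.*

*Proof.* **Case 1: $r^2\le c_0/4$.** Put $\tau=c_0\kappa^2/4$, so that $\delta\le\tau$. Each of the $2p$ moments $\mathbb E[Y\phi_i(X_j)]$, $i=1,2$, is within $\tau$ of $\int f_0\,\phi_i(x_j)$. Medians of means estimate all these moments to within $\tau/2$, with probability $2/3$, from $C(1+\sigma^2)\tau^{-2}\log p$ samples. Select $j$ if either of its estimates exceeds $2\tau$ in absolute value. By (4.2), this succeeds.

**Case 2: $r^2>c_0/4$.** Take

$$k=\lceil4C_1r\rceil\le Cr,\qquad\eta=\Big(\frac{\kappa}{4C_1}\Big)^2,\qquad\Lambda^2=\frac{4C_1}{\kappa}.$$

The bound in Theorem 5.1 is then at most $3\kappa/4$.

Split the data into $m=\lceil Cs\log p\rceil$ blocks of size $n_0$. A *candidate* is a pair $(\tilde f,\tilde q)$ satisfying A1$_\delta$, A2 and $|S(\tilde f)|\le s$. A block *fits* a candidate at $(M,j)$ if, for all $g\in\mathcal G_{M,j}$, the block averages of $g(X)$ and $Yg(X)$ are within $\eta/2$ of $\int\tilde qg$ and $\int\tilde q\tilde fg$, respectively.

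Call a candidate *plausible* if, for every $(M,j)$ with $j\in M$ and $|M|\le2s$, more than half of the blocks fit it. Let $\widehat S$ be the intersection of the sets $S(\tilde f)$ over all plausible candidates, or the empty set if there are none.

By Lemma 6.3 and Markov's inequality, a block fits the true pair at a given $(M,j)$ with probability at least $3/4$, provided that

$$n_0\ge C\,N(s,k)^C(1+\sigma)^3\Lambda^3\eta^{-3}.$$

There are at most $p^{2s+1}$ pairs $(M,j)$. By Hoeffding's inequality, the true pair is plausible except with probability $p^{2s+1}e^{-m/8}\le1/3$. We work on this event.

*False positives.* The true pair takes part in the intersection, so $\widehat S\subset S$.

*False negatives.* Suppose $j\in S$ is missed by a plausible candidate $(\tilde f,\tilde q)$. Take $M=S\cup S(\tilde f)$. Some block fits both this candidate and the true pair at $(M,j)$. Theorem 5.1 applies and gives $I_j(f_0)<\kappa$.

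Finally, $\Lambda^3\eta^{-3}\le C\kappa^{-8}$ and $s\le N(s,k)$, so $mn_0$ is within the stated bound. □

If $q$ were known, replacing $Y$ by $Y/q(X)$ in Case 1 would remove the bias for every $\delta\le1/2$. The lower bound thus depends on the design being unknown.

## 6 Supporting Technical Results

### 6.1 An $L^1$ Inequality of Brascamp–Lieb Type

**Lemma 6.1.** *(Lovász–Simonovits [9]) Let $g_1,g_2$ be integrable lower semicontinuous functions on $\mathbb R^d$ with positive integrals. There are points $y_0,y_1$ and an affine function $l:[0,1]\to[0,\infty)$ such that*

$$\int_0^1l(x)^{d-1}g_i\big((1-x)y_0+xy_1\big)\,dx>0,\qquad i=1,2.$$

We use the lemma for bounded functions on an open box. Extend them by a negative lower bound on the boundary and by $0$ outside, and then keep the part of the segment that lies inside the box.

**Proposition 6.1.** *Let $U,U'$ be independent and uniform on a box. Let $b$, $A\ge0$ and $F\ge0$ be smooth on its closure. Suppose that $F$ is convex and that $(\partial_yb)^2\le A\,\partial_y^2F$ for all directions $y$. Then*

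$$\mathbb E|b(U)-b(U')|\le48\sqrt{\mathbb EA(U)\;\mathbb EF(U)}.$$

*Proof.* **Step 1.** We first prove the inequality, with constant $8$, for independent $V,V'$ having a log-concave density $\varphi$ that is positive on $(0,1)$. Let $\Phi$ be the distribution function, $x_0$ the median, and $H=\min(\Phi,1-\Phi)$.

By log-concavity, $J=\varphi\circ\Phi^{-1}$ is concave. It is also nonnegative, so for $1/2\le\alpha\le\beta<1$,

$$\frac{1-\beta}{1-\alpha}J(\alpha)\le J(\beta)\le2J(\alpha).$$

For $x\ge x_0$ we have $\mathbb E(V-x)_+=\int_{\Phi(x)}^1(1-\beta)J(\beta)^{-1}d\beta$. Therefore

$$\frac{H(x)^2}{4\varphi(x)}\le\mathbb E(V-x)_+\le\frac{H(x)^2}{\varphi(x)}. \tag{6.1}$$

The same bounds hold for $\mathbb E(x-V)_+$ when $x\le x_0$. Taylor's formula at $x_0$ now gives

$$\frac14\int\frac{F''H^2}{\varphi}\le\mathbb EF-F(x_0)-F'(x_0)\,\mathbb E(V-x_0).$$

By reflection, we may assume $F'(x_0)\ge0$. From (6.1) and its mirror image, $\mathbb E(x_0-V)_+\le4\,\mathbb E(V-x_0)_+$. Since $F$ is convex and nonnegative, $F'(x_0)\,\mathbb E(V-x_0)_+\le\mathbb EF$. The right side above is thus at most $4\,\mathbb EF$, and

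$$\mathbb E|b(V)-b(V')|\le2\int H|b'|\le2\Big(\int A\varphi\Big)^{1/2}\Big(\int\frac{F''H^2}{\varphi}\Big)^{1/2}\le8\sqrt{\mathbb EA\;\mathbb EF}.$$

**Step 2.** On the box, subtract a median from $b$. We claim that $\mathbb Eb_+\le6(\theta\,\mathbb EA+\theta^{-1}\mathbb EF)$ for all $\theta>0$. If not, then for some $\theta>0$ and some small $\eta>0$, both

$$(b-\eta)_+-6(\theta A+\theta^{-1}F)\qquad\text{and}\qquad\tfrac23-\mathbf 1\{b\ge\eta\}$$

have positive integrals. By Lemma 6.1, both have positive expectations under a log-concave law on some segment. On that segment $\mathbb P(b<\eta)>1/3$, so Step 1 gives

$$\mathbb E(b-\eta)_+\le\tfrac32\,\mathbb E|b(V)-b(V')|\le12\sqrt{\mathbb EA\;\mathbb EF}\le6(\theta\,\mathbb EA+\theta^{-1}\mathbb EF).$$

This is a contradiction. Apply the claim to $b$ and to $-b$, and optimize over $\theta$. We get $\mathbb E|b|\le24\sqrt{\mathbb EA\;\mathbb EF}$, and the triangle inequality finishes the proof. □

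### 6.2 Approximation by Test Functions

**Lemma 6.2.** *Let $g$ be a measurable function of the variables in $M$, with $|g|\le1$.*

*(a) Some $h\in\mathcal H_M$ satisfies $\int(|g|-gh)\le16\,\mathrm{NS}_k(g)+4\Lambda^{-2}$.*

*(b) Some average $g^*$ of members of $\mathcal H_M$ satisfies $\|g-g^*\|_1\le16\,\mathrm{NS}_k(g)$.*

*Proof.* The Markov operator $T$ taking $U$ to $U'$ is the tensor power of $\mathbb E\,\Pi_L$. On the range of $\Pi_{l+1}-\Pi_l$, the operator $\mathbb E\,\Pi_L$ is multiplication by $\mathbb P(L>l)\le e^{-2^l/k}$. Thus $0\le T\le1$, and $T\le1/e$ on $\mathcal V_M^\perp$. If $P$ is the projection of a function $\psi$ onto $\mathcal V_M$, it follows that

$$\|\psi-P\|_2^2\le2\langle\psi,(1-T)\psi\rangle=\mathbb E\big(\psi(U)-\psi(U')\big)^2 .$$

(a) Take $\psi=\operatorname{sgn}(g)\sqrt{|g|}$. Then $(\psi(x)-\psi(x'))^2\le2|g(x)-g(x')|$, so $\|\psi-P\|_2^2\le2\,\mathrm{NS}_k(g)$. Since $\|P\|_2\le1$, the function $h=\operatorname{clip}(\Lambda P)$ belongs to $\mathcal H_M$.

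Where $|P-\psi|\ge|\psi|/2$, we have $|g|-gh\le2\psi^2\le8(P-\psi)^2$. Elsewhere $gh\ge0$, and $h=\operatorname{sgn}g$ unless $|g|<4\Lambda^{-2}$. Integrating proves (a).

(b) If $g$ takes only the values $\pm1$, the exceptional case $|g|<4\Lambda^{-2}$ does not occur, and the argument gives $\|g-h\|_1\le16\,\mathrm{NS}_k(g)$. For general $g$, apply this to $g_\theta=2\cdot\mathbf 1\{g>\theta\}-1$, with $\theta$ uniform on $[-1,1]$. The average of $g_\theta$ is $g$, and the average of $\mathrm{NS}_k(g_\theta)$ is $\mathrm{NS}_k(g)$. □

### 6.3 Uniform Convergence

**Lemma 6.3.** *Suppose A1$_\delta$, A2 and A3 hold with $B=1$. Let $|M|\le2s$, and let $W$ be either $1$ or $Y$. Then*

$$\mathbb E\sup_{g\in\mathcal G_{M,j}}\Big|\frac1{n_0}\sum_{i=1}^{n_0}W^{(i)}g(X^{(i)})-\mathbb E[Wg(X)]\Big|\le C\Lambda(1+\sigma)\,N(s,k)^C\,n_0^{-1/3}.$$

*Proof.* The space $\mathcal V_M$ is infinite-dimensional, so we use a fractional moment of its kernel in place of its dimension. Its elements are constant on the cells of a fixed countable partition. Let $K(x)$ be the sum of the squares of an orthonormal basis at $x$.

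**Step 1.** We show that $\int K^{3/4}\le N(s,k)^C$. For the range of $\Pi_{l+1}-\Pi_l$, the corresponding sum of squares is at most the reciprocal length of the interval of $\mathcal P_{l+1}$ containing $x$. This is at most $2\cdot4^l/\omega(x)$.

Put $z=k/(s+k)$ and

$$\beta=\frac{4z}{(1-z)^3}=\frac{4k}{s}\Big(1+\frac ks\Big)^2.$$

Then $2\sum_l4^lz^{2^l}\le2\sum_{i\ge1} i^2z^i\le\beta$. A tensor product of total weight $w\le k$ has $z^{w-k}\ge1$, so

$$K(x)\le z^{-k}\prod_{i\in M}\Big(1+\frac{\beta}{\omega(x_i)}\Big).$$

From $(1+y)^{3/4}\le1+\min(y,y^{3/4})$, we get

$$\int_0^1(1+\beta/\omega)^{3/4}\le1+C\beta\log(e+1/\beta).$$

Treating the cases $k\le s$ and $k>s$ separately gives

$$\log\int K^{3/4}\le C\big(k\log(1+s/k)+s\log(1+k/s)\big)\le C\log N(s,k).$$

**Step 2.** Symmetrize with independent signs $\zeta_i$, and write $hh'=\frac14\big((h+h')^2-(h-h')^2\big)$. We use the contraction principle [8, Theorem 4.12]: applying coordinatewise $1$-Lipschitz maps that fix $0$ increases an expected Rademacher supremum by at most a factor of $2$.

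Conditionally on the data, this removes the factor $\phi_i$, the squares and the clipping, each at the cost of a constant. The expectation in the lemma is therefore at most

$$\frac C{n_0}\,\mathbb E\sup_{P\in\mathcal V_M,\ \|P\|_2\le\Lambda}\Big|\sum_i\zeta_iW^{(i)}P(X^{(i)})\Big|\le\frac{C\Lambda}{n_0}\,\mathbb E\Big(\sum_i(W^{(i)})^2K(X^{(i)})\Big)^{1/2}.$$

For $a_i\ge0$ we have $(\sum a_i)^{1/2}\le(\sum a_i^{3/4})^{2/3}$. By Jensen's inequality, the last expectation is at most $\big(n_0\,\mathbb E[|W|^{3/2}K(X)^{3/4}]\big)^{2/3}$. Since $\mathbb E[W^2\mid X]\le1+\sigma^2$ and $q\le3/2$, Step 1 gives the result. □
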